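\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,fullpage,times}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\err}{\mathrm{err}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\herr}{\widehat{\mathrm{err}}}
\newcommand{\hopt}{\widehat{\mathrm{opt}}}
\newcommand{\loss}{\mathrm{loss}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\tO}{\tilde{O}}

\title{Communication Efficient Agnostic Learning of All Mixtures at Once}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distributed agnostic boosting learns one fixed mixture of $k$ data sources to error $O(\opt)+\epsilon$, with communication polylogarithmic in $1/\epsilon$. We ask whether the mixture can be chosen after the communication has ended, and show that it can. For any class of VC-dimension $d$, one protocol transmits $\tO(k^2(d+k)/\alpha^2)$ examples, after which the center can produce a classifier of error $(1+\alpha)\opt+\epsilon$ for \emph{every} mixture, each measured against its own optimum. The dependence on $1/\epsilon$ remains polylogarithmic. Existing methods need communication polynomial in $1/\epsilon$ or exponential in $k$. For constant $\alpha$, $d\ge k$ and $\epsilon=O(1/k)$, our bound is optimal up to logarithmic factors.
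\end{abstract}

\section{Introduction}
Suppose that $k$ entities hold data from different distributions $D_1,\dots,D_k$, and that a center wants to learn from them with little communication. For noiseless data, boosting reaches error $\epsilon$ with a number of transmitted examples logarithmic in $1/\epsilon$~\cite{BBFM12,DPSV12}. Chen, Balcan and Chau~\cite{CBC16} extended this to arbitrary noise. Their algorithm achieves error $c\cdot\opt+\epsilon$ on the mixture $\frac1k\sum_iD_i$, where $c$ is a constant and $\opt$ is the least error in the hypothesis class $H$. Some factor $c>1$ is needed, since $c=1$ can require $\tilde\Omega(1/\epsilon)$ communication~\cite{KLMY19}; see also~\cite{FMM22}.

The algorithm of~\cite{CBC16} has to know the mixture in advance, but often the right mixture is known only later. An entity may turn out to be unreliable, the target population may shift, or one kind of mistake may become more expensive. \emph{Can a single conversation serve all mixtures?}

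When all the data agree with one hypothesis, a single classifier is good for every mixture and there is nothing to ask. In the agnostic setting the entities may contradict each other, and exponentially many coalitions may each have their own nearly perfect hypothesis. There are two baselines. Each entity can send a uniform sample, which costs $\tO(kd/\epsilon)$ examples for constant $c$ and gives up the benefit of boosting. Or one can round the mixture weights to powers of two and boost once for each rounded mixture, which takes $(\log(k/\epsilon))^{O(k)}$ runs. To our knowledge, no bound polynomial in both $k$ and $\log(1/\epsilon)$ was known for any constant $c$.

We show that for $d\ge k$, all mixtures together cost about as much as all \emph{pairs} of entities. We first run the algorithm of~\cite{CBC16} on pairs. This gives each entity regions in which it claims to know the label. Conflicts between these claims can inflate the error by a polynomial in $k$, and the main challenge is to remove this factor for all mixtures together. We do so by withdrawing a small part of the claims, chosen so that the remaining ones can safely overrule \emph{any} good hypothesis for \emph{any} mixture. All errors are then confined to one set of small mass, and a sample of that set answers every later query.

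Several related lines of work have different goals. Collaborative and agnostic federated learning~\cite{BHPQ17,MSS19} seek one classifier for the worst mixture. Multiple-source adaptation~\cite{MMR08} combines classifiers using the densities of the sources. Omniprediction~\cite{GKRSW22} and panprediction~\cite{BHHLZ25} are closest in spirit, since the loss or the subgroup is chosen after training; they use a central sample of size polynomial in $1/\epsilon$. For machine unlearning, \cite{CGRSS25} shows that deciding realizability after deletions requires very large summaries, even for halfspaces. We avoid this kind of obstacle by allowing classifiers outside $H$. Our contributions are the following.

\begin{itemize}
\item We give a protocol that achieves error $(1+\alpha)\opt+\epsilon$ for all mixtures, and all label-dependent costs, with $\tO(k^2(d+k)/\alpha^2)$ examples and polylogarithmically many rounds (Theorem~\ref{thm:main}).
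\item With $\tO(k^3d/\alpha^2)$ examples, the protocol and the queries run in polynomial time given a sufficiently accurate centralized agnostic learner (Theorem~\ref{thm:efficient}).
\item We prove a lower bound of $\tilde\Omega(kd\min\{k,1/\epsilon\})$ for halfspaces and every $c$ (Theorem~\ref{thm:lower}). For $d\ge k$ and constant $c>1$, this determines the worst-case communication up to logarithmic factors. We also show that no protocol with outputs in $H$ can have our guarantee (Theorem~\ref{thm:proper}).
\end{itemize}

\section{Problem Setup}
We first define the learning task for one mixture, and then the communication problem for all of them.

\subsection{Learning a weighted mixture}
Let $H\subseteq\{-1,1\}^X$ have VC-dimension $d\ge1$. Entity $i\in[k]$ can sample from an arbitrary distribution $D_i$ on $X\times\{-1,1\}$. For a classifier $g$, let $\err_{i,y}(g)$ be the probability that an example from $D_i$ has label $y$ and is misclassified by $g$. For a \emph{weighting} $w\in[0,1]^{[k]\times\{-1,1\}}$, let
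\[
\err_w(g)=\sum_{i,y}w_{i,y}\,\err_{i,y}(g),\qquad \opt_w=\inf_{h\in H}\err_w(h).
\]
The error on a mixture $\sum_i\lambda_iD_i$ is the case $w_{i,y}=\lambda_i$. Our algorithms handle all weightings, and our lower bounds use only mixtures.

\subsection{Extension to all mixtures at once}
The entities send examples and bits to the center. The center, which has no data, broadcasts bits and members of $H$. A broadcast is counted once; charging each link multiplies that part of the cost by $k$. After the protocol ends, the center is given $w$ and must output a classifier $g_w$ with no further communication. We require that, with probability at least $1-\delta$,
\begin{equation}\label{eq:goal}
\err_w(g_w)\le c\cdot\opt_w+\epsilon\qquad\text{for all $w$ simultaneously.}
\end{equation}
In particular, $w$ may depend on the transcript and on earlier answers. We write $c=1+\alpha$. The notation $\tO$ hides factors polylogarithmic in $k,d,1/\alpha,1/\epsilon$ and $1/\delta$.

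\medskip\noindent
\textbf{Main goal.} Achieve~\eqref{eq:goal} for every class $H$, with communication polynomial in $k$, $d$ and $\log(1/\epsilon)$.

\section{Distributed agnostic learning of all mixtures}
Our statements about running time use the weak learners of~\cite{BLM01,CBC16}, which we take to be proper. If running time is ignored, they always exist.

\begin{definition}
A $\beta$-weak agnostic learner takes a finitely supported distribution on $X\times\{-1,1\}$ and returns a member of $H$ whose error is within $\beta$ of the least error in $H$.
\end{definition}

Let $\eta=\alpha/C$ for a large absolute constant $C$. Each entity $i$ draws a private sample $S_i$ of size $n$, a polynomial in the parameters that we fix in the proof of Theorem~\ref{thm:main}. Let $\herr_w$ and $\hopt_w$ be the empirical versions of $\err_w$ and $\opt_w$. Each sampling step below is allowed a failure probability $\delta'$. There are polynomially many steps, so a union bound works with $\log(1/\delta')=\tO(1)$. The protocol aborts if it exceeds its stated budget.

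\paragraph{From weightings to sets.}
Let $\ell=\lceil\log_2(k/(\eta\epsilon))\rceil$ and $M=2^\ell$. A \emph{node} is a triple $u=(i,y,e)$ with $i\in[k]$, $y\in\{-1,1\}$ and an integer $e\in[-\ell,\ell]$. Its label is $y_u=y$. Its measure $P_u$ on $X$ gives mass $2^e/n$ to each example of $S_i$ with label $y$. There are $m=2k(2\ell+1)=\tO(k)$ nodes, each of total mass at most $M$. For a set $U$ of nodes, let
\[
\loss_U(g)=\sum_{u\in U}P_u(\{x:g(x)\ne y_u\}).
\]
Call $U$ \emph{light} if $\loss_U(h)\le1$ for some $h\in H$.

A \emph{scale} is a power of two $L\in[2\epsilon,4(k+1)]$. Given $w$ and $L$, round each $w_{i,y}/L$ up to a multiple of $2^{-\ell}$. The result is at most $2^\ell$, so it is a sum of distinct powers $2^e$ with $|e|\le\ell$. Let $U(w,L)$ consist of the corresponding nodes $(i,y,e)$. Since $k2^{-\ell}\le\eta$, every classifier $g$ satisfies
\begin{equation}\label{eq:round}
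\herr_w(g)/L\le\loss_{U(w,L)}(g)\le\herr_w(g)/L+\eta .
\end{equation}
It will therefore suffice to learn every light set to additive accuracy $O(\eta)$.

\paragraph{Sampling.}
Let $\mathcal X$ be the set of pairs $(u,x)$ of a node and a point of $X$, and let $P(u,x)=P_u(x)$. A measure $\mu$ on $\mathcal X$ is \emph{held by the entities} if $\mu=\sum_i\mu_i$, where $\mu_i$ is known to entity $i$ and supported on pairs whose point is in $S_i$. Write $|\mu|$ for its total mass.

To \emph{sample $\mu$ at rate $r$}, the entities report the masses $|\mu_i|$, and the center requests $\lceil r|\mu|\rceil$ independent draws from $\mu/|\mu|$. Each draw is an example tagged with a node. Giving the draws equal weights of total $|\mu|$ defines a measure $\hat\mu$. By Bernstein's inequality, for a fixed set $E$, any $t>0$ and any $\zeta\in(0,1]$,
\begin{equation}\label{eq:sample}
\Pr\big[\,|\hat\mu(E)-\mu(E)|>\zeta(\mu(E)+t)\,\big]\le2\exp(-\zeta^2rt/3).
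\end{equation}
The \emph{trace} of a subset of $\mathcal X$ is its restriction to pairs whose point is in $\bigcup_iS_i$. Our union bounds are taken over traces.

\subsection{Boosting on pairs}
We use the following guarantee for the distributed version of Kale's smooth boosting algorithm~\cite{Kale07}. It is Theorems 1 and 3 of~\cite{CBC16} with $\gamma=1/4$.

\begin{quote}
Let a multiset $S$ be split between two entities, and let $\rho\in(0,1)$. The algorithm runs for $O(\log(2/\rho))$ iterations. In each one it holds a distribution on $S$ with all weights at most $1/(\rho|S|)$, from which the center can sample, and it is given a hypothesis. Updating the distribution costs this hypothesis and $O(\log^2|S|)$ words. If each hypothesis has error at most $1/4$ on its distribution, then their majority vote errs on at most $\rho|S|$ elements.
\end{quote}

\begin{lemma}\label{lem:pairs}
With $\tO(k^2d)$ examples, $\tO(k^2)$ hypotheses and bits, and $\tO(1)$ rounds, the center can publish a classifier $g_{uv}=g_{vu}$ for each pair of nodes with opposite labels, such that with high probability $\loss_{\{u,v\}}(g_{uv})\le8$ whenever $\{u,v\}$ is light.
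\end{lemma}
\begin{proof}
We treat all pairs in parallel. After replicating examples, $P_u+P_v$ is a uniform measure on a labeled multiset of polynomial size. Let $a\le2M$ be its mass. If $a\le8$, any classifier will do. Otherwise we boost with $\rho=8/a$. The weights remain rationals of $\tO(1)$ bits.

A set of mass at most $1$ has weight at most $1/(\rho a)=1/8$ in every iteration. So if the pair is light, some $h\in H$ always has error at most $1/8$. The center draws $O(d+\log(1/\delta'))$ examples, which estimate all errors in $H$ within $1/32$, and calls a $\frac1{16}$-weak agnostic learner. The result has error at most $\frac18+\frac1{16}+\frac2{32}=\frac14$. Hence the majority vote has loss at most $\rho a=8$.
\end{proof}

The entities report these losses. Write $u\sim v$ if $y_u\ne y_v$ and $\loss_{\{u,v\}}(g_{uv})\le8$; the center publishes this relation. Call $U$ \emph{admissible} if $u\sim v$ for all $u,v\in U$ with opposite labels. The center can recognize admissible sets, and every light set is admissible.

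Node $u$ \emph{claims} the points at which it wins all of its comparisons. We define the set $R$ of claims and a measure $W$ of their conflicts by
\[
R=\{(u,x): g_{uv}(x)=y_u\text{ for all }v\sim u\},\qquad
W(u,x)=\mathbf 1[(u,x)\in R]\sum_{v\sim u}P_v(x).
\]
The measure $W$ is held by the entities. Both $P(\mathcal X\setminus R)$ and $|W|$ are at most the sum of $\loss_{\{u,v\}}(g_{uv})$ over unordered pairs $u\sim v$. There are at most $m^2/4$ such pairs, so
\begin{equation}\label{eq:N}
P(\mathcal X\setminus R)\le N,\qquad |W|\le N,\qquad\text{where }N=2m^2.
\end{equation}

Let $A\subseteq\mathcal X$ be a set of withdrawn claims. For admissible $U$ and $h\in H$, define
\[
g_{U,A,h}(x)=\begin{cases}y_u&\text{if $(u,x)\in R\setminus A$ for some $u\in U$,}\\ h(x)&\text{otherwise.}\end{cases}
\]
This is well defined, because nodes $u\sim v$ never claim the same point. The idea of letting a partial classifier overrule a hypothesis comes from reliable-useful learning~\cite{RS88}, and was used for noiseless two-party learning in~\cite{BBFM12}. The error sets of $h$ and of $g_{U,A,h}$ are
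\[
G_{U,h}=\{(u,x):u\in U,\ h(x)\ne y_u\},\qquad E_{U,A,h}=\{(u,x):u\in U,\ g_{U,A,h}(x)\ne y_u\}.
\]
Their masses under $P$ are $\loss_U(h)$ and $\loss_U(g_{U,A,h})$.

\begin{lemma}\label{lem:overrule}
For admissible $U$, the set $E_{U,A,h}$ is disjoint from $R\setminus A$, and
\[
\loss_U(g_{U,A,h})\le\loss_U(h)-P\big((G_{U,h}\cap R)\setminus A\big)+W(G_{U,h}\setminus A).
\]
\end{lemma}
\begin{proof}
We drop the subscripts. If $u\in U$ and $(u,x)\in R\setminus A$, then $g(x)=y_u$. This proves the first statement, and gives $P(E\cap G)\le P(G)-P((G\cap R)\setminus A)$.

Now let $(v,x)\in E\setminus G$, so that $h(x)=y_v\ne g(x)$. Then some $u\in U$ has $(u,x)\in R\setminus A$ and $y_u\ne y_v$. This $u$ satisfies $u\sim v$ and $(u,x)\in G$. Therefore
\[
P(E\setminus G)\le\sum_{(u,x)\in(G\cap R)\setminus A}\ \sum_{v\sim u}P_v(x)=W(G\setminus A).\qedhere
\]
\end{proof}

With $A=\emptyset$, we can only bound the loss by $N$. With $A=\mathcal X$ nothing is lost, but the errors may be anywhere, and a small sample cannot identify a good $h$. We need a set $A$ that is small under $P$ and yet, under $W$, contains almost all of $G_{U,h}$ whenever $\loss_U(h)$ is small.

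\subsection{Withdrawing claims}
In this subsection $\cG$ is any family of subsets of $\mathcal X$, known to the center, with at most $\Gamma\ge2$ traces. The measure $W$ is held by the entities and has mass at most $N$.

We start with a covering problem. Each $G\in\cG$ has a price $\pi(G)\ge\tau$, known to the center, where $\tau\in(0,1]$. We want to buy sets until no set covers much more new mass than its price. The greedy algorithm takes up to $N/\tau$ steps, and a fresh sample for each step would be too expensive. A single sample may be overfitted. Algorithm~\ref{alg:cover} uses logarithmically many samples and raises its threshold slightly each time. Running a greedy algorithm on successive samples is a familiar technique~\cite{KMVV13}; the point here is that the number of samples does not grow with the number of steps, except logarithmically. The proof of Theorem~\ref{thm:cover} is in the appendix.

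\begin{algorithm}[ht]
\caption{$\textsc{Cover}(W,\pi,\tau)$}\label{alg:cover}
\begin{algorithmic}
\STATE \textbf{Initialization:} $K=\lceil\log_2(2N/\tau)\rceil+2$, \ $\zeta=1/(10K)$, \ $B=\emptyset$.
\FOR{$p=1,\dots,K$}
\STATE Let $\theta_p=1+p/K$. Draw a fresh sample $\hat W_p$ of $W$ at rate $3\ln(8K\Gamma/\delta')/(\zeta^2\tau)$.
\STATE \textbf{Center:} Add to $B$, one at a time, sets $G\in\cG$ with $\hat W_p(G\setminus B)\ge\theta_p\pi(G)$.
\STATE \qquad Stop at a moment when every $G\in\cG$ has $\hat W_p(G\setminus B)\le\theta_p\pi(G)+\zeta\tau$.
\ENDFOR
\STATE \textbf{Output:} $B$, given as the list of the added sets.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:cover}
With probability at least $1-\delta'$, the sets added by Algorithm~\ref{alg:cover} have total price at most $2N$, and $W(G\setminus B)\le3\pi(G)$ for every $G\in\cG$.
\end{theorem}

We would like the price of $G$ to be its mass under a second measure $Q\le P$. However, $|Q|$ can be as large as $mM\ge1/\epsilon$, so we cannot afford to estimate these prices. Algorithm~\ref{alg:envelope} begins with $Q$ scaled far down. After each covering step it restricts $Q$ to the covered part and doubles it. As in boosting, the sampled measure keeps a bounded mass while it concentrates on the examples that matter.

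\begin{algorithm}[ht]
\caption{$\textsc{Envelope}(W,Q,\xi)$}\label{alg:envelope}
\begin{algorithmic}
\STATE \textbf{Initialization:} $T=\lceil\log_2(mM)\rceil+1$, \ $\tau=\xi/(5T)$, \ $F_0=\mathcal X$.
\FOR{$t=1,\dots,T$}
\STATE Let $\kappa_t=2^{t-T}/18$, and let $Q_t$ be the measure $Q_t(E)=\kappa_tQ(E\cap F_{t-1})$.
\STATE Draw a fresh sample $\hat Q_t$ of $Q_t$ at rate $12\ln(2\Gamma/\delta')/\tau$.
\STATE \textbf{Center:} Set $\pi_t(G)=\hat Q_t(G)+\tau$. Compute and broadcast $B_t=\textsc{Cover}(W,\pi_t,\tau)$.
\STATE \textbf{All parties:} Set $F_t=F_{t-1}\cap B_t$.
\ENDFOR
\STATE \textbf{Output:} $F=F_T$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:envelope}
Let $Q$ be held by the entities with $|Q|\le mM$, and let $\xi\in(0,1]$. With probability at least $1-2T\delta'$, Algorithm~\ref{alg:envelope} returns a set $F$ such that
\[
Q(F)\le72N\qquad\text{and}\qquad W(G\setminus F)\le\tfrac12Q(G)+\xi\quad\text{for every }G\in\cG .
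\]
It uses $\tO(N\log\Gamma/\xi)$ examples and $\tO(1)$ rounds, and it broadcasts $\tO(N/\xi)$ members of $\cG$. Here $\tO$ also hides powers of $\log(1/\xi)$.
\end{theorem}
\begin{proof}
By~\eqref{eq:sample} with $\zeta=1/2$, we may assume that $|\hat Q_t(G)-Q_t(G)|\le(Q_t(G)+\tau)/2$ for all $t$ and $G$. Then
\[
\tfrac12Q_t(G)\le\pi_t(G)\le\tfrac32\big(Q_t(G)+\tau\big).
\]
We may also assume that Theorem~\ref{thm:cover} holds in each iteration. Summing the left inequality over the sets that form $B_t$ gives $\kappa_tQ(F_t)=Q_t(B_t)\le4N$. For $t=T$ this is $Q(F)\le72N$. By the right inequality and $\sum_t\kappa_t\le1/9$,
\[
W(G\setminus F)\le\sum_{t=1}^TW(G\setminus B_t)\le\frac92\sum_{t=1}^T\big(\kappa_tQ(G)+\tau\big)\le\tfrac12Q(G)+\xi .
\]
For the communication, note that $|Q_1|\le1$ and $|Q_{t+1}|=2\kappa_tQ(F_t)\le8N$. So every sampled measure has mass $O(N)$, and every rate is $\tO(\log\Gamma/\xi)$. There are $T(K+1)$ samples, and each $B_t$ consists of at most $2N/\tau$ sets.
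\end{proof}

\subsection{The complete algorithm}
We now take $\cG=\{G_{U,h}: U\text{ a set of nodes},\ h\in H\}$. By Sauer's lemma we may use $\Gamma=2^m(kn+1)^d$, so $\log\Gamma=\tO(d+k)$. A member of $\cG$ is broadcast as one hypothesis and $m$ bits. Algorithm~\ref{alg:main} puts the pieces together.

\begin{algorithm}[ht]
\caption{Distributed agnostic learning of all mixtures}\label{alg:main}
\begin{algorithmic}
\STATE \textbf{Communication:}
\STATE Boost on all pairs of nodes with opposite labels (Lemma~\ref{lem:pairs}). This defines $R$ and $W$.
\STATE Let $A_0=\emptyset$ and $J=\lceil\log_2(1/\eta)\rceil$.
\FOR{$j=1,\dots,J$}
\STATE $A_j=A_{j-1}\cup\textsc{Envelope}(W,\,P|_{R\setminus A_{j-1}},\,\eta)$.
\ENDFOR
\STATE Let $Z=(\mathcal X\setminus R)\cup A_J$. Draw a fresh sample $\hat P$ of $P|_Z$ at rate $3\ln(2J\Gamma/\delta')/\eta^2$.
\medskip
\STATE \textbf{Query $w$} (center only):
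\FOR{each scale $L$ for which $U=U(w,L)$ is admissible, and each $j\in[J]$}
\STATE Find $h\in H$ that minimizes $\hat P(E_{U,A_j,h})$ to within $\eta$.
\STATE Give the candidate $g_{U,A_j,h}$ the score $L\cdot\big(\hat P(E_{U,A_j,h})+\eta\big)$.
\ENDFOR
\STATE \textbf{Output:} A candidate $g_w$ of least score.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $H$ have VC-dimension $d$, and let $\alpha,\epsilon,\delta\in(0,1)$. With probability at least $1-\delta$, Algorithm~\ref{alg:main} achieves
\[
\err_w(g_w)\le(1+\alpha)\opt_w+\epsilon\qquad\text{for all weightings }w.
\]
It takes $\tO(1)$ rounds. The entities send $\tO(k^2(d+k)/\alpha^2)$ examples, the center broadcasts $\tO(k^2/\alpha)$ members of $H$, and all other messages total $\tO(k^2(d+k)/\alpha^2)$ bits.
\end{theorem}
\begin{proof}
We assume throughout that Lemma~\ref{lem:pairs} and all $J$ applications of Theorem~\ref{thm:envelope} succeed.

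\emph{Overruling is safe.} Suppose $\loss_U(h)\le1$. We claim that some $j\in[J]$ satisfies
\begin{equation}\label{eq:safe}
\loss_U(g_{U,A_j,h})\le\loss_U(h)+2\eta .
\end{equation}
The set $U$ is light, hence admissible. Let $G=G_{U,h}$ and $q_j=P((G\cap R)\setminus A_j)$, so that $q_0\le1$. Theorem~\ref{thm:envelope} gives
\begin{equation}\label{eq:env}
W(G\setminus A_j)\le q_{j-1}/2+\eta .
\end{equation}
By Lemma~\ref{lem:overrule}, $\loss_U(g_{U,A_j,h})\le\loss_U(h)+(q_{j-1}/2-q_j)+\eta$. If $q_j\ge q_{j-1}/2$ for some $j<J$, we take that $j$. Otherwise $q_{J-1}/2\le2^{-J}\le\eta$, and we take $j=J$.

\emph{The center can evaluate all candidates.} By Lemma~\ref{lem:overrule}, every set $E=E_{U,A_j,h}$ with $U$ admissible lies in $Z$. These sets have at most $J\Gamma$ traces, and they are determined before $\hat P$ is drawn. So by~\eqref{eq:sample}, with probability at least $1-\delta'$ all of them satisfy
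\begin{equation}\label{eq:final}
|\hat P(E)-P(E)|\le\eta\,(P(E)+1).
\end{equation}

\emph{Empirical error.} None of the events above depends on $w$. Fix any $w$. By~\eqref{eq:round} and~\eqref{eq:final}, a candidate $g$ of score $s$ has $\herr_w(g)\le s/(1-\eta)$.

Let $L$ be the power of two in $[2(\hopt_w+\epsilon),4(\hopt_w+\epsilon))$. It is a scale, because $\hopt_w\le k$. Let $U=U(w,L)$, and let $h^*\in H$ attain $\hopt_w$. By~\eqref{eq:round}, $\loss_U(h^*)\le\hopt_w/L+\eta\le1$. So $U$ is admissible, and by~\eqref{eq:safe} there is a $j$ with
\[
P(E_{U,A_j,h^*})\le\hopt_w/L+3\eta\le1.
\]
By~\eqref{eq:final}, $\hat P(E_{U,A_j,h^*})\le\hopt_w/L+5\eta$. The candidate for this $L$ and $j$ thus has score at most $\hopt_w+7\eta L$. We conclude that
\begin{equation}\label{eq:emp}
\herr_w(g_w)\le\frac{\hopt_w+28\eta(\hopt_w+\epsilon)}{1-\eta}.
\end{equation}

\emph{Generalization.} Each call of \textsc{Cover} adds at most $KN/\tau$ sets, whatever its samples are. Hence every possible output is a Boolean function of at most $b$ members of $H$, and this function is described by at most $b$ bits, for some $b=\mathrm{poly}(k,1/\eta,\log(1/\epsilon))$ that does not depend on $n$. Together with $H$, the possible outputs lie in a fixed class $\mathcal F$ with $2^{O(b)}(z+1)^{bd}$ labelings of any $z$ points. Its VC-dimension is therefore some $V=O(bd\log(2bd))$.

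For a set system of VC-dimension $V$ and any distribution $\mu$, a sample of size $O((V\log(1/t)+\log(1/\delta'))/(\eta^2t))$ satisfies $|\hat\mu(E)-\mu(E)|\le\eta(\mu(E)+t)$ for all sets $E$ of the system, with probability at least $1-\delta'$~\cite{LLS01}. We let $n$ be this size for $t=\epsilon/(2k)$, and apply the bound to each entity and label. Summing with weights $w_{i,y}$ gives
\[
|\herr_w(g)-\err_w(g)|\le\eta(\err_w(g)+\epsilon)\qquad\text{for all $w$ and all $g\in\mathcal F$}.
\]
With~\eqref{eq:emp}, this yields $\err_w(g_w)\le(1+O(\eta))\opt_w+O(\eta)\epsilon$, which is the claimed bound when $C$ is large.

\emph{Communication.} The $J$ calls of \textsc{Envelope} use $\tO(N\log\Gamma/\eta)$ examples and broadcast $\tO(N/\eta)$ sets. By~\eqref{eq:N} and Theorem~\ref{thm:envelope}, $P(Z)\le N+72JN$. So the last sample has $\tO(N\log\Gamma/\eta^2)$ examples. It remains to substitute $N=\tO(k^2)$ and $\log\Gamma=\tO(d+k)$, and to add the cost of Lemma~\ref{lem:pairs}. Tags and reported masses take $\tO(1)$ bits each, and a set of nodes takes $\tO(k)$ bits.
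\end{proof}

The center's search in Algorithm~\ref{alg:cover} ranges over all sets of nodes. It can be avoided at the price of at most one more factor of $k$.

\begin{theorem}\label{thm:efficient}
Given a $\beta$-weak agnostic learner for a suitable $\beta$ with $1/\beta=\tO(k^3/\alpha)$, the error guarantee of Theorem~\ref{thm:main} can be achieved in $\tO(1)$ rounds with $\tO(k^3d/\alpha^2)$ examples, hypotheses and bits. The protocol and each query take time polynomial in $k,d,1/\alpha,1/\epsilon$ and $\log(1/\delta)$, counting a call to the learner or an evaluation of a hypothesis as one step.
\end{theorem}
\begin{proof}
Run \textsc{Envelope} with $\xi=\eta/m$ and with the smaller family $\{G_{\{u\},h}\}$, which has at most $m(kn+1)^d$ traces. Leave the rest of Algorithm~\ref{alg:main} unchanged, including the rate of the last sample. The set $G_{U,h}$ is the disjoint union of at most $m$ sets $G_{\{u\},h}$. Summing their guarantees gives~\eqref{eq:env}, so the error analysis still applies. The calls of \textsc{Envelope} now use $\tO(k^3d/\alpha)$ examples and $\tO(k^3/\alpha)$ hypotheses.

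Consider a step of \textsc{Cover} and fix a node $u$. For $G=G_{\{u\},h}$,
\[
\hat W_p(G\setminus B)-\theta_p\pi_t(G)=-\theta_p\tau+\sum_xa_x\mathbf 1[h(x)\ne y_u],
\]
where $x$ ranges over the sampled points, the $a_x$ do not depend on $h$, and $\sum_x|a_x|\le N+2\cdot8N$. Give $x$ weight $|a_x|$, with label $-y_u$ if $a_x>0$ and label $y_u$ otherwise. Maximizing the expression is the same as minimizing the weighted error. So if $\beta\le\zeta\tau/(17N)$, one call finds the maximum within $\zeta\tau$. We try every $u$. If some call gives a nonnegative value, we add that set. If none does, the stopping condition holds.

In a query, $\hat P(E_{U,A_j,h})$ is a constant plus a weighted error of $h$, with total weight at most $73JN$. One call suffices if $\beta\le\eta/(73JN)$. Both conditions on $\beta$ can be met with $1/\beta=\tO(k^3/\alpha)$.
\end{proof}

\section{Lower bounds}
Both bounds hold for the halfspaces on $\mathbb R^d$, where $h_z(x)=1$ if and only if $\langle z,x\rangle\ge0$. This class has VC-dimension $d$. We count only the bits that the center receives. The proofs use only mixtures with $\opt=0$, so they apply to every factor $c$. As in~\cite{CGRSS25}, we hide a random string in the data and decode it from the answers to the queries.

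\subsection{Every pair has to be paid for}
\begin{theorem}\label{thm:lower}
Let $k\ge2$, $d\ge6$ and $\epsilon\le1/16$. If a protocol achieves~\eqref{eq:goal} for all mixtures with probability at least $1/2$, then the center receives $\Omega(kd\min\{k,1/\epsilon\})$ bits in the worst case. This holds on a fixed set of $O(k^2d)$ points, where an example can be encoded in $O(\log(kd))$ bits.
\end{theorem}
\begin{proof}
Let $r=\lfloor k/2\rfloor$, $q=d-5$ and $\Delta=\min\{r,\lfloor1/(16\epsilon)\rfloor\}$. Take $r$ positive entities $a\in[r]$ and $r$ negative entities $b\in[r]$, and fix a $\Delta$-regular bipartite graph between them. A leftover entity is ignored. For each edge $(a,b)$ and each $l\in[q]$, let
\[
x_{abl}=(1,\ a,\ b,\ b^2-a^2,\ e_l,\ 0)\in\mathbb R^d,
\]
where $e_l$ is the $l$-th unit vector of $\mathbb R^q$, and draw a uniform sign $\sigma_{abl}$. Let $x_0=(0,\dots,0,1)$.

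To generate an example, an entity picks a uniform incident edge $(a,b)$ and a uniform $l$. A positive entity outputs $(x_{abl},1)$ if $\sigma_{abl}=1$, and $(x_0,1)$ otherwise. A negative entity outputs $(x_{abl},-1)$ if $\sigma_{abl}=-1$, and $(-x_0,-1)$ otherwise.

Fix an edge $(a,b)$. Expanding the squares shows that there is a vector $z$ with $\langle z,x_0\rangle=1$ and
\[
\langle z,x_{a'b'l}\rangle=2(b'-b)^2-2(a'-a)^2+\sigma_{abl}\qquad\text{for all }a',b',l.
\]
This is positive if $a'=a$ and $b'\ne b$, negative if $b'=b$ and $a'\ne a$, and equal to $\sigma_{abl}$ on the edge itself. So the equal mixture of $a$ and $b$ has $\opt=0$. In this mixture, $x_{abl}$ has label $\sigma_{abl}$ and mass $1/(2\Delta q)$. A classifier of error at most $\epsilon$ therefore gets all but $2\Delta q\epsilon\le q/8$ of these $q$ signs right.

By querying every edge, a successful center recovers all but an eighth of the $s=r\Delta q$ signs. Suppose it receives at most $I$ bits. For fixed coins of the center there are at most $2^{I+1}$ possible guesses, and each is within distance $s/8$ of at most $2^{0.55s}$ sign vectors. Hence $1/2\le2^{I+1-0.45s}$, and $I=\Omega(s)$.
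\end{proof}

For mixtures, uniform sampling achieves any constant $c>1$ with $\tO(kd/\epsilon)$ examples, by the bound of~\cite{LLS01} quoted above. Combining this with Theorems~\ref{thm:main} and~\ref{thm:lower}, for $d\ge k\ge2$ and constant $c>1$, the number of examples and bits that the center must receive for the hardest class of VC-dimension $d$ is
\[
\tilde\Theta\big(kd\cdot\min\{k,1/\epsilon\}\big).
\]

\subsection{The outputs have to be improper}
One might hope to collect a small weighted sample and then minimize the error over $H$ for each query. The next theorem rules out every approach of this kind.

\begin{theorem}\label{thm:proper}
Let $r\ge1$, $k=2r+1$, $d=r+2$ and $\epsilon=2^{-r-1}/(r+1)$. If a protocol achieves~\eqref{eq:goal} for all mixtures with probability at least $1/2$, and every $g_w$ is a halfspace, then the center receives at least $2^r-2$ bits in the worst case. This holds on a fixed set of $O(2^r)$ points.
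\end{theorem}
\begin{proof}
Write a halfspace as $z=(z_1,\dots,z_r,t,s)$. A positive example imposes a homogeneous linear inequality on $z$, and a negative example imposes a strict one. Each entity has the uniform distribution on its examples.

For $j\in[r]$ and $b\in\{0,1\}$, entity $(j,b)$ has two examples, which impose $z_j=bt$. Draw a uniform sign $\sigma_v$ for each $v\in\{0,1\}^r$. Entity $0$ has $2^r+1$ examples. One imposes $t>0$, and the others impose
\[
\sigma_vs-t+2\sum_{j:v_j=0}z_j+2\sum_{j:v_j=1}(t-z_j)\ge0,\qquad v\in\{0,1\}^r .
\]
Fix $v$, and take the uniform mixture of entity $0$ and the entities $(j,v_j)$. The vector $z=(v,1,\sigma_v)$ makes no error on it, since the constraint for $v'$ reads $\sigma_{v'}\sigma_v-1+2\|v-v'\|_1\ge0$. Every example in the mixture has mass greater than $\epsilon$, so a halfspace of error at most $\epsilon$ satisfies all of its constraints. It thus has $z_j=v_jt$ for all $j$, and $\sigma_vs\ge t>0$. This reveals $\sigma_v$.

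A successful center therefore recovers all $2^r$ signs. If it receives at most $I$ bits, then $1/2\le2^{I+1-2^r}$.
\end{proof}

On these instances a proper protocol needs $\tilde\Omega(1/\epsilon)$ bits, while Algorithm~\ref{alg:main} sends the center only $\mathrm{polylog}(1/\epsilon)$ bits.

\section{Conclusions}
The communication savings of distributed agnostic boosting do not depend on knowing the mixture in advance. One conversation, of length polylogarithmic in $1/\epsilon$, lets the center compete with the best hypothesis for every mixture. When $d\ge k$, its length is within logarithmic factors of what the pairs of entities already require in the worst case.

Some questions remain. For $d<k$, we do not know whether the $k^3$ term of Theorem~\ref{thm:main} is needed. The efficient protocol uses a weak learner whose accuracy is polynomial in $\alpha/k$, while a single mixture needs only constant $\beta$; does constant $\beta$ suffice for a constant factor $c$ in polynomial time? Finally, $g_w$ is accurate for the entities in the support of $w$, but it may depend on the data of the others. Removing this dependence would turn our result into an unlearning guarantee.

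\appendix
\section{Proof of Theorem~\ref{thm:cover}}

\noindent\textbf{Theorem~\ref{thm:cover}.} \emph{With probability at least $1-\delta'$, the sets added by Algorithm~\ref{alg:cover} have total price at most $2N$, and $W(G\setminus B)\le3\pi(G)$ for every $G\in\cG$.}

\begin{proof}
Whatever is bought in one phase was underestimated by the previous sample. That sample can be overfitted only in proportion to what was bought with it. We show that the purchases therefore decay geometrically.

Each added set covers at least $\tau$ new mass of $\hat W_p$, so each phase ends after at most $N/\tau$ additions. Let $B^{(p)}$ be the set $B$ after phase $p$, with $B^{(0)}=\emptyset$, and let $E_p=B^{(p)}\setminus B^{(p-1)}$. Let $s_p$ be the total price of the sets added in phase $p$. There are at most $s_p/\tau$ of them.

\emph{Concentration.} The sample $\hat W_p$ is independent of $B^{(p-1)}$. For $a\ge1$ and $b\ge0$, consider all sets
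\[
E=(G_1\cup\dots\cup G_a)\setminus\big(B^{(p-1)}\cup G'_1\cup\dots\cup G'_b\big),\qquad G_i,G'_i\in\cG .
\]
They have at most $\Gamma^{a+b}$ traces. We apply~\eqref{eq:sample} with $t=(a+b)\tau$ and sum over $z=a+b$. Except with probability $\sum_{z\ge1}2z(\delta'/(8K))^z\le\delta'/K$, all these sets satisfy
\begin{equation}\label{eq:conc}
|\hat W_p(E)-W(E)|\le\zeta\big(W(E)+(a+b)\tau\big).
\end{equation}
We assume that this holds in all $K$ phases.

\emph{Total price.} By the rule for adding sets and~\eqref{eq:conc} with $b=0$,
\[
\theta_ps_p\le\hat W_p(E_p)\le(1+\zeta)W(E_p)+\zeta s_p .
\]
Therefore
\begin{equation}\label{eq:gain}
W(E_p)\ge\frac{\theta_p-\zeta}{1+\zeta}\,s_p\ge\frac{s_p}2 .
\end{equation}
The sets $E_p$ are disjoint, so $\sum_ps_p\le2|W|\le2N$.

\emph{Decay.} Let $p<K$. We measure $E_{p+1}$ with the earlier sample $\hat W_p$. It is the union of the sets $G\setminus B^{(p)}$ over the $G$ added in phase $p+1$. So the stopping condition of phase $p$ gives
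\[
\hat W_p(E_{p+1})\le(\theta_p+\zeta)s_{p+1}.
\]
On the other hand, $E_{p+1}$ is one of the sets in~\eqref{eq:conc} for phase $p$: take the $G_i$ to be the sets added in phase $p+1$, and the $G_i'$ to be those added in phase $p$. Then $(a+b)\tau\le s_p+s_{p+1}$. Using also~\eqref{eq:gain}, $\frac{1-\zeta}{1+\zeta}\ge1-2\zeta$ and $\theta_{p+1}\le2$, we get
\[
\hat W_p(E_{p+1})\ge(1-\zeta)W(E_{p+1})-\zeta(s_p+s_{p+1})\ge(\theta_{p+1}-6\zeta)s_{p+1}-\zeta s_p .
\]
Since $\theta_{p+1}-\theta_p=10\zeta$, the two bounds together give $s_{p+1}\le s_p/3$.

\emph{The last phase.} It follows that $s_K\le2N\cdot3^{1-K}<\tau$. So phase $K$ adds nothing, and $B=B^{(K-1)}$. For any $G\in\cG$, we apply~\eqref{eq:conc} with $a=1$ and $b=0$, and then the stopping condition:
\[
(1-\zeta)W(G\setminus B)\le\hat W_K(G\setminus B)+\zeta\tau\le(2+2\zeta)\pi(G).
\]
As $\zeta\le1/10$, this gives $W(G\setminus B)\le3\pi(G)$.
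\end{proof}

\end{document}
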